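# Local Behavior of the Hybrid Gauss-Newton Structured BFGS Method with an Indefinite Second Order Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid method of Zhou and Chen for nonlinear least squares problems models the second order term of the Hessian by a positive definite BFGS matrix, although the value $S$ of this term at the solution may be indefinite. We ask what the matrix then approximates and how the method behaves. We consider $C^3$ residuals and infinite runs converging to a nondegenerate minimizer with nonzero residual. For every $S$, the BFGS matrices asymptotically do not underestimate the curvature along the updating steps. Hence, for an Armijo parameter below $1/2$ and a small switch threshold, all late structured iterations take the unit step. If $S$ is nonsingular and the updating steps are uniformly linearly independent, the matrices are bounded and their accumulation points are minimal upper bounds of $0$ and $S$ in the Löwner order. Finally, for any given initial data and all problems outside a meagre and Gaussian null set, Q-superlinear convergence is impossible unless $S$ is positive definite.

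**Keywords.** Nonlinear least squares, structured BFGS method, indefinite matrix, Löwner order, superlinear convergence.

**AMS subject classification.** 90C53, 65K05

## 1 Introduction

We consider the problem

$$\min f(x)=\tfrac12\|r(x)\|^2,\qquad r:R^n\to R^m. \tag{1.1}$$

If $J(x)$ denotes the Jacobian of $r$, the gradient and Hessian of $f$ are

$$g(x)=J(x)^Tr(x),\qquad \nabla^2f(x)=J(x)^TJ(x)+S(x),\qquad S(x)=\sum_{i=1}^m r_i(x)\nabla^2r_i(x).$$

A subscript $k$ on $g$, $J$ or $r$ means evaluation at the iterate $x_k$, and $s_k=x_{k+1}-x_k$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $A\succeq B$ if $A-B$ is positive semidefinite. For symmetric $N$ we put $|N|=(N^2)^{1/2}$.

Structured quasi-Newton methods use the matrix $J_k^TJ_k+A_k$, where $A_k$ models $S(x_k)$. The methods of Dennis, Martínez and Tapia [6] and Huschens [12] are locally superlinearly convergent whatever the inertia of $S(x^*)$ at the minimizer $x^*$. They allow $A_k$ to be indefinite, as do recent methods based on the SR1 update [2], so descent is not automatic.

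Zhou and Chen [19] obtained global convergence by keeping $A_k$ positive definite. When the measured curvature of the second order term is at least a threshold $\epsilon$, they update $A_k$ itself by

$$\mathrm{bfgs}(s,A,y)=A-\frac{Ass^TA}{s^TAs}+\frac{yy^T}{y^Ts}.$$

Otherwise they take a damped Gauss-Newton step. For nonzero residual problems, their superlinear convergence theorem [19, Theorem 2.3] assumes $S(x^*)\succeq2\epsilon I$.

Optimality does not suggest this assumption. Replacing $r$ by $r-2r(x^*)$ keeps $x^*$ stationary and reverses the sign of $S(x^*)$. If one variable enters all residuals affinely, as in the test problems BOD and Para of [19], then $S(x^*)$ has a zero diagonal entry and cannot be positive definite. This leads to our question.

- *What does the positive definite matrix $A_k$ approximate when $S(x^*)$ is indefinite, and which local properties of the method survive?*

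The classical theory concerns a positive definite target matrix. Broyden [3] described the error of the update by projections, and Fletcher [9] showed that the relative eigenvalues move monotonically toward one. Byrd and Nocedal [4] derived the Dennis-Moré condition [7] for arbitrary steps. Ge and Powell [10] and Stoer [16] proved that the matrices converge, possibly not to the target; see [13] for a recent account. Griewank and Toint [11] treated certain singular semidefinite targets. For constrained problems with an indefinite Lagrangian Hessian, Powell [14] obtained R-superlinear convergence of a damped update, under assumptions that include convergence of the iterates.

These results do not answer the question. In particular, the fact that $A_k$ cannot tend to $S(x^*)$ does not decide the rate. The Dennis-Moré condition requires accuracy only along the steps, and all steps might have positive curvature. Example 3.2 shows that this can happen.

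We prove the following for $C^3$ residuals and runs converging to a nondegenerate minimizer with nonzero residual.

1. For every $S(x^*)$, a one-sided form of the Dennis-Moré condition holds along the updating steps. With suitable parameters, all late structured iterations take the unit step (Theorems 2.1 and 2.2).
2. If $S(x^*)$ is nonsingular and the updating steps are uniformly linearly independent, then $A_k$ approaches the set of minimal upper bounds of $0$ and $S(x^*)$. For each negative eigenvalue of $S(x^*)$, one eigenvalue of $A_k$ tends to zero geometrically (Theorem 2.3).
3. For given initial data and a generic problem, Q-superlinear convergence requires $S(x^*)$ to be positive definite (Theorem 2.5). This converse to [19, Theorem 2.3] needs no assumption on the steps and no bound on $A_k$.

The main tool is an identity for a factor of $A_k$ that does not depend on the inertia of the target. Section 2 contains the analysis, and Section 3 gives examples.

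## 2 Algorithm and convergence analysis

We first recall the method of [19].

**Algorithm 2.1 (GN-SBFGS method)**

**Step 1.** Choose $x_0$, a positive definite $A_0$, $\delta,\rho\in(0,1)$ and $\epsilon>0$. Put $B_0=J_0^TJ_0+A_0$ and $k=0$.

**Step 2.** Stop if $g_k=0$. Otherwise put $d_k=-B_k^{-1}g_k$ and $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ such that $f(x_k+\alpha d_k)\le f(x_k)+\delta\alpha g_k^Td_k$.

**Step 3.** Compute

$$z_k=(J_{k+1}-J_k)^Tr_{k+1}\,\|r_{k+1}\|/\|r_k\|. \tag{2.1}$$

**Step 4.** If $z_k^Ts_k\ge\epsilon\|s_k\|^2$, put $A_{k+1}=\mathrm{bfgs}(s_k,A_k,z_k)$ and $B_{k+1}=J_{k+1}^TJ_{k+1}+A_{k+1}$. Otherwise put $A_{k+1}=A_k$ and $B_{k+1}=J_{k+1}^TJ_{k+1}+\|r_{k+1}\|I$. Increase $k$ and return to Step 2.

In the first case of Step 4, we call $s_k$ an *updating step* and iteration $k+1$ *structured*. In the second case, iteration $k+1$ is a *Gauss-Newton iteration*. "Late" means for all sufficiently large $k$.

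**Assumption A.**

(I) The map $r$ is three times continuously differentiable.

(II) The sequence $\{x_k\}$ is infinite and converges to $x^*$, where $g(x^*)=0$, $r(x^*)\ne0$ and $\nabla^2f(x^*)$ is positive definite.

We write

$$C=J(x^*)^TJ(x^*),\qquad S=S(x^*),\qquad H=C+S,$$

$$e_k=x_k-x^*,\qquad u_k=s_k/\|s_k\|,\qquad y_k=z_k/\|s_k\|.$$

By (2.1), $y_k=S_ku_k$ with the symmetric matrix

$$S_k=\frac{\|r_{k+1}\|}{\|r_k\|}\sum_{i=1}^m r_i(x_{k+1})\int_0^1\nabla^2r_i(x_k+ts_k)\,dt. \tag{2.2}$$

The first lemma is essentially contained in [19, Lemmas 2.6–2.8].

**Lemma 2.1.** *Under Assumption A, there is $\tau\in(0,1)$ such that $\|e_k\|=O(\tau^k)$ and $\|S_k-S\|=O(\tau^k)$.*

*Proof.* At updating steps, $y_k^Tu_k\ge\epsilon$ and $\|y_k\|^2/y_k^Tu_k$ is bounded. Under these two conditions, [4, Theorem 2.1] gives $\beta_1,\beta_2>0$ such that, for every $j$, at least half of the first $j$ updating steps satisfy $u_k^TA_ku_k\ge\beta_1$ and $\|A_ku_k\|\le\beta_2$. After adjusting the constants, these iterations and all Gauss-Newton iterations satisfy

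$$u_k^TB_ku_k\ge\beta_1,\qquad \|B_ku_k\|\le\beta_2. \tag{2.3}$$

If $j$ of the first $k$ steps are updating, (2.3) therefore holds at least $\max\{j/2,k-j-1\}\ge(k-1)/3$ times.

When (2.3) holds, $\|g_k\|/\beta_2\le\|d_k\|\le\|g_k\|/\beta_1$ and $-g_k^Td_k\ge\beta_1\|d_k\|^2$. So $\alpha_k$ is bounded below, and $f$ decreases by at least a fixed multiple of $\|g_k\|^2$. Since $H$ is positive definite and $f(x_k)$ is decreasing, $f(x_k)-f(x^*)$ and $\|e_k\|$ tend to zero R-linearly. The second estimate follows from (2.2). □

We now study the update by itself. Let $S$ be any symmetric matrix. Consider unit vectors $u_k$, symmetric matrices $S_k$ and positive definite matrices $A_k$ such that

$$A_{k+1}=\mathrm{bfgs}(u_k,A_k,y_k),\quad y_k=S_ku_k,\quad y_k^Tu_k\ge\epsilon,\quad \|S_k-S\|=O(\tau^k). \tag{2.4}$$

By Lemma 2.1, a run that satisfies Assumption A and has infinitely many updating steps satisfies (2.4), once the other steps are deleted and the indices renumbered. The vectors $b_k=y_k/\sqrt{y_k^Tu_k}$ are bounded.

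The next lemma uses the factored form of the BFGS update [8]. It extends Broyden's projection identity to indefinite targets.

**Lemma 2.2.** *Let $T$ be symmetric and nonsingular, let $A=LL^T$ with $L$ nonsingular, and let $y^Tu>0$. Put*

$$c=\frac{L^Tu}{\|L^Tu\|},\qquad P=I-cc^T,\qquad b=\frac{y}{\sqrt{y^Tu}},\qquad L_+=LP+bc^T.$$

*Then $L_+L_+^T=\mathrm{bfgs}(u,A,y)$. The matrices $N=L^TT^{-1}L-I$ and $N_+=L_+^TT^{-1}L_+-I$ satisfy*

$$N_+=PNP+R, \tag{2.5}$$

*where*

$$R=wc^T+cw^T+\frac{y^TT^{-1}(y-Tu)}{y^Tu}cc^T,\qquad w=\frac{PL^TT^{-1}(y-Tu)}{\sqrt{y^Tu}}.$$

*Proof.* Since $Pc=0$ and $Lc=Au/\sqrt{u^TAu}$, we have $L_+L_+^T=LPL^T+bb^T=\mathrm{bfgs}(u,A,y)$. Since $PL^Tu=0$, we have $PL^TT^{-1}b=w$. Expanding $L_+^TT^{-1}L_+$ and subtracting $I=P+cc^T$ gives (2.5). □

The matrices $A_k$ may become singular faster than $S_k$ approaches $S$. The following lower bound prevents this in directions of nonnegative curvature.

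**Lemma 2.3.** *Under (2.4), there are $\mu\in(0,\frac12]$ and $a>0$ such that $A_k\succeq\mu\,(S+\frac akI)$ for all large $k$.*

*Proof.* For $a\in(0,1]$, put $T_k=S+\frac akI$. For large $k$, we have $T_k\succeq S_k$ and $\|T_k-S_k\|\le2a/k$. Hence $\hat b_k=T_ku_k/\sqrt{u_k^TT_ku_k}$ satisfies

$$\|\hat b_k-b_k\|\le\gamma a/k,$$

where $\gamma$ depends only on $\|S\|$ and $\epsilon$. Fix $a$ with $4\gamma^2a\le1$. Then fix $k_0\ge1$ from which these estimates hold, and $\mu\in(0,\frac12]$ with $A_{k_0}\succeq\mu T_{k_0}$.

Suppose $A_k\succeq\mu T_k$. Minimizing both quadratic forms over each line parallel to $u_k$, as in [15, Lemma 6.1], gives

$$A_{k+1}-b_kb_k^T\succeq\mu(T_k-\hat b_k\hat b_k^T).$$

Since $\hat b_k\hat b_k^T\preceq2b_kb_k^T+2\|\hat b_k-b_k\|^2I$ and $2\mu\le1$, we obtain

$$A_{k+1}\succeq\mu\Big(T_k-\frac{a}{2k^2}I\Big)\succeq\mu T_{k+1}.\qquad\square$$

**Theorem 2.1.** *Under (2.4), for any symmetric $S$,*

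$$\sum_k\log\max\Big\{1,\frac{y_k^Tu_k}{u_k^TA_ku_k}\Big\}<\infty .$$

*In particular, $\liminf_k u_k^T(A_k-S)u_k\ge0$.*

*Proof.* For symmetric $T$ and positive definite $A$, let $\Phi(T,A)=\sum_i\log\max\{1,\kappa_i\}$, where the $\kappa_i$ are the eigenvalues of $A^{-1}T$. We claim that if $u^TTu>0$ and $A_+=\mathrm{bfgs}(u,A,Tu)$, then

$$\log\max\Big\{1,\frac{u^TTu}{u^TAu}\Big\}\le\Phi(T,A)-\Phi(T,A_+). \tag{2.6}$$

By continuity we may assume that $T$ is nonsingular. Lemma 2.2 then gives $N_+=PNP$. Let $\lambda_i$ and $\lambda_i^+$ be the ordered eigenvalues of $N+I$ and $N_++I$. The $\lambda_i$ are the reciprocals of the eigenvalues of $A^{-1}T$.

By Cauchy's interlacing theorem, $\lambda_i^+$ lies between $1$ and $\lambda_i$. By Sylvester's law of inertia, it has the sign of $\lambda_i$. Thus

$$\frac{u^TTu}{u^TAu}=\frac{\det A_+}{\det A}=\prod_i\frac{\lambda_i^+}{\lambda_i}\le\prod_{0<\lambda_i<1}\frac{\lambda_i^+}{\lambda_i}=e^{\Phi(T,A)-\Phi(T,A_+)}.$$

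The last product is at least one, which proves (2.6).

Now let $k$ be large and $j\in\{k,k+1\}$. If a unit vector $x$ satisfies $x^TSx>0$ or $x^TS_kx>0$, then Lemma 2.3 gives $x^TA_jx\ge\mu a/(3k)$. Therefore

$$\max\Big\{1,\frac{x^TS_kx}{x^TA_jx}\Big\}-\max\Big\{1,\frac{x^TSx}{x^TA_jx}\Big\}=O(k\tau^k)$$

uniformly over all unit vectors. The Courant-Fischer theorem yields $\Phi(S_k,A_j)-\Phi(S,A_j)=O(k\tau^k)$. By (2.6) with $T=S_k$, the $k$th term of the series is at most

$$\Phi(S,A_k)-\Phi(S,A_{k+1})+O(k\tau^k).$$

Since $\Phi\ge0$, the series converges. □

It follows that structured iterations eventually need no backtracking, whatever the inertia of $S$.

**Theorem 2.2.** *Let Assumption A hold, and suppose that $\delta<\frac12$ and $\epsilon<\frac{1-2\delta}{2-2\delta}\lambda_{\min}(H)$. Then $\alpha_k=1$ at every late structured iteration.*

*Proof.* Let iteration $k$ be structured. If $s_k$ is updating, Theorem 2.1 gives $u_k^TA_ku_k\ge u_k^TSu_k-o(1)$. Otherwise $u_k^TSu_k\le\epsilon+o(1)$, while $u_k^TA_ku_k>0$. In both cases,

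$$u_k^TB_ku_k\ge u_k^THu_k-\epsilon-o(1)\ge(\chi-o(1))\,u_k^THu_k,\qquad \chi=1-\epsilon/\lambda_{\min}(H).$$

Hence $\|d_k\|=O(\|g_k\|)\to0$, and

$$f(x_k+d_k)-f(x_k)-\delta g_k^Td_k=-(1-\delta)d_k^TB_kd_k+\tfrac12d_k^THd_k+o(\|d_k\|^2).$$

The hypothesis on $\epsilon$ says that $(1-\delta)\chi>\frac12$, so this expression is eventually negative. □

We next identify what $A_k$ approximates. When $S$ is nonsingular, factor the first matrix in (2.4) and apply Lemma 2.2 repeatedly with $T=S$. This defines $L_k,c_k,P_k,N_k,R_k$, with $A_k=L_kL_k^T$ and

$$N_kL_k^T=L_k^TS^{-1}(A_k-S),\qquad \|R_k\|=O\big((1+\|L_k\|)\tau^k\big). \tag{2.7}$$

**Lemma 2.4.** *Let (2.4) hold with $S$ nonsingular, and put $\pi_k=c_k^T|N_k|c_k$. Then $\{N_k\}$ is bounded, $\sum_k\pi_k<\infty$ and $N_kc_k\to0$.*

*Proof.* From $A_{k+1}\preceq A_k+b_kb_k^T$ we get $\|L_k\|=O(\sqrt k)$, so $\sum\|R_k\|<\infty$. Complete $c_k$ to an orthonormal eigenbasis $c_k,v_1,\dots,v_{n-1}$ of $P_kN_kP_k$. Then

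$$\operatorname{tr}|P_kN_kP_k|=\sum_i|v_i^TN_kv_i|\le\sum_iv_i^T|N_k|v_i=\operatorname{tr}|N_k|-\pi_k.$$

Thus $\operatorname{tr}|N_{k+1}|\le\operatorname{tr}|N_k|-\pi_k+\operatorname{tr}|R_k|$, which proves the first two assertions. The third follows from $\|N_kc_k\|^2\le\|N_k\|\pi_k$. □

A *minimal upper bound of $0$ and $S$* is a minimal element of $\{A:A\succeq0,\ A\succeq S\}$ for the order $\succeq$. Suppose $S$ has $p$ positive and $q$ negative eigenvalues. Stott [17] showed that these bounds form a copy of $O(p,q)/(O(p)\times O(q))$, which has dimension $pq$. The hypothesis (2.8) below is uniform linear independence, used for the SR1 update in [5].

**Theorem 2.3.** *Let (2.4) hold, where $S$ has $p$ positive and $q=n-p$ negative eigenvalues. Suppose there are $l\ge1$ and $\gamma>0$ such that*

$$\sum_{j=k}^{k+l-1}u_ju_j^T\succeq\gamma I\quad\text{for all large }k. \tag{2.8}$$

*Then the following statements hold.*

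*(i) $\{A_k\}$ is bounded. The matrix $A_kS^{-1}A_k-A_k$ and the $q$ smallest eigenvalues of $A_k$ tend to zero R-linearly.*

*(ii) Every accumulation point of $\{A_k\}$ is a minimal upper bound of $0$ and $S$, and has rank $p$.*

*(iii) If $q\ge1$, then $\{A_k\}$ does not converge.*

*Proof.* (i) We have $A_{j+1}u_j=y_j$ and $A_{j+1}\preceq A_j+b_jb_j^T$. So $u_j^TA_{k+l}u_j=O(1)$ for $k\le j<k+l$, and (2.8) bounds $\operatorname{tr}A_{k+l}$.

Put $G_k=L_kN_k$ and $\zeta_k=\|N_kc_k\|+\tau^k$. Since $L_{k+1}P_k=L_kP_k$, (2.5) gives $G_{k+1}=G_k+O(\zeta_k)$. Also $G_k^Tu_k=O(\zeta_k)$. Hence $G_k^Tu_j=O(\zeta_k+\dots+\zeta_j)$ for $k\le j<k+l$, and (2.8) yields

$$\|G_k\|_F^2=O(\zeta_k^2+\dots+\zeta_{k+l-1}^2).$$

Let $V_k=\|N_k\|_F^2-q$. The inequality $\|P_kN_kP_k\|_F^2\le\|N_k\|_F^2-\|N_kc_k\|^2$ gives

$$\zeta_k^2\le2(V_k-V_{k+1})+O(\tau^k).$$

Let $(\lambda_i,v_i)$ be orthonormal eigenpairs of $L_k^TS^{-1}L_k$. Exactly $q$ eigenvalues are negative. For large $k$ the others are at least $\mu$, because $A_k\succeq\mu S$. Moreover $|\lambda_i|\le\|S^{-1}\|\|L_kv_i\|^2$. Thus

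$$0\le V_k=\sum_{\lambda_i>0}(\lambda_i-1)^2+\sum_{\lambda_i<0}|\lambda_i|(2+|\lambda_i|)\le\frac1\mu\sum_i|\lambda_i|(\lambda_i-1)^2\le\frac{\|S^{-1}\|}{\mu}\|G_k\|_F^2 .$$

The last three displays give $V_{k+l}\le\beta V_k+O(\tau^k)$ for some $\beta\in(0,1)$. So $V_k$, $\zeta_k$ and $G_k$ tend to zero R-linearly. This proves (i), since $A_kS^{-1}A_k-A_k=G_kL_k^T$, and $\|L_kv_i\|\le\|G_kv_i\|$ whenever $\lambda_i<0$.

(ii) An accumulation point $A$ satisfies $A\succeq0$, $A\succeq\mu S$ and $(S^{-1}A)^2=S^{-1}A$. The last identity gives

$$R^n=\ker A\oplus\ker(A-S).$$

If $w\in\ker A$ and $v\in\ker(A-S)$, then $(w+v)^T(A-S)(w+v)=-w^TSw$. This is nonnegative because $A\succeq\mu S$. Hence $A\succeq S$, and together with (i) this shows that $\operatorname{rank}A=p$.

If $A'\preceq A$ is another upper bound of $0$ and $S$, then the positive semidefinite matrix $A-A'$ vanishes on both kernels. Hence $A'=A$.

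(iii) If $A_k\to A$, then $A_{k+1}u_k=y_k$ gives $(A-S)u_k\to0$. By (2.8), $S=A\succeq0$, so $q=0$. □

We now turn to the convergence rate of Algorithm 2.1, and no longer assume (2.8). Put

$$Q=\limsup_{k\to\infty}\|e_{k+1}\|/\|e_k\|.$$

**Definition 2.1.** The point $x^*$ is *nonresonant* if $S$ and all the matrices $C+\|r(x^*)\|I-\rho^jH$, $j=0,1,\dots$, are nonsingular.

**Theorem 2.4.** *Let Assumption A hold with $x^*$ nonresonant. There is $\eta_0>0$, depending only on $C$, $S$, $\|r(x^*)\|$, $\rho$ and $\epsilon$, with the following property. If $Q<\eta_0$, then all late iterations are structured, with $\alpha_k=1$ and $u_k^TA_ku_k\ge\epsilon/2$, and*

$$\sum_k\frac{\|e_{k+1}\|}{\|e_k\|}<\infty,\qquad\sum_k\|A_{k+1}-A_k\|<\infty .$$

*In particular, $Q=0$ and $A_k$ has a limit $A_\infty$. The matrix $C+A_\infty$ is positive definite.*

*Proof.* Let $Q<\eta\le\frac12$. In the first part of the proof, $k$ is large and the constants in $O(\cdot)$ depend only on the listed data. Since $s_k=e_{k+1}-e_k$,

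$$-g_k/\|s_k\|=Hu_k+O(\eta),\qquad B_ku_k=\alpha_k\big(Hu_k+O(\eta)\big). \tag{2.9}$$

The smallest singular values of the matrices $C+\|r(x^*)\|I-\rho^jH$ have a positive infimum over $j$. For small $\eta$, (2.9) therefore excludes late Gauss-Newton iterations. So all late steps are updating, and (2.4) holds for the tail of the run.

Theorem 2.1 gives $u_k^TB_ku_k\ge u_k^THu_k-o(1)$. By (2.9), $\alpha_k\ge1-O(\eta)$, so $\alpha_k=1$ if $\eta$ is small. It follows that

$$\theta_k:=\|(A_k-S)u_k\|=O(\eta),\qquad \epsilon/2\le\|L_k^Tu_k\|^2\le\|S\|+1.$$

Moreover,

$$\|L_{k+1}-L_k\|=\Big\|\frac{y_k}{\sqrt{y_k^Tu_k}}-\frac{A_ku_k}{\sqrt{u_k^TA_ku_k}}\Big\|=O(\theta_k+\|S_k-S\|)=O(\eta). \tag{2.10}$$

Hence

$$v_k:=S^{-1}L_kL_{k+1}^Tu_{k+1}=S^{-1}A_{k+1}u_{k+1}+O(\eta)=u_{k+1}+O(\eta).$$

For small $\eta$, (2.9) now gives

$$-v_k^Tg_{k+1}\ge\tfrac12\lambda_{\min}(H)\|s_{k+1}\|. \tag{2.11}$$

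These smallness requirements determine $\eta_0$. From here on, constants may depend on the run.

Put $t_k=\|s_{k+1}\|/\|s_k\|$ and $w_k=|c_{k+1}^TN_kc_k|$. Since $\alpha_k=1$,

$$g_{k+1}/\|s_k\|=-(A_k-S)u_k+O(\tau^k). \tag{2.12}$$

By (2.7),

$$v_k^T(A_k-S)u_k=(L_{k+1}^Tu_{k+1})^TN_k(L_k^Tu_k)=O(w_k).$$

Thus (2.11) and (2.12) give $t_k=O(w_k+\tau^k)$, while (2.9) and (2.12) give $\theta_k=O(t_k+\tau^k)$. With (2.10), we obtain

$$t_k+\theta_k+\|L_{k+1}-L_k\|=O(w_k+\tau^k). \tag{2.13}$$

It remains to show that $\sum w_k<\infty$. Put $\ell_k=1+\|L_k\|$, which is not yet known to be bounded. By (2.5), (2.7) and (2.13),

$$\|N_{k+1}-N_k\|_F\le2\|N_kc_k\|+\|R_k\|_F=O\big(\ell_k(w_k+\tau^k)\big).$$

Symmetric matrices satisfy $\||N|-|N'|\|_F\le\|N-N'\|_F$, as one sees by expanding both sides in the two eigenbases. Hence the Cauchy-Schwarz inequality gives

$$w_k^2\le\pi_k\,c_{k+1}^T|N_k|c_{k+1}\le\pi_k\pi_{k+1}+O\big(\ell_k\pi_k(w_k+\tau^k)\big).$$

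Solving this quadratic inequality, we find

$$w_k=O(\ell_k\pi_k+\pi_{k+1}+\tau^k).$$

By (2.13), $\ell_{k+1}\le\ell_k\big(1+O(\pi_k+\pi_{k+1}+\tau^k)\big)$. Lemma 2.4 now shows that $\ell_k$ is bounded, and then that $\sum w_k<\infty$. Both series in the theorem converge by (2.13), since $\|e_{k+1}\|/\|e_k\|\le3t_k$ for large $k$. Finally, Lemma 2.3 gives $C+A_\infty\succeq C+\mu S\succeq\mu H$. □

If $S$ has a negative eigenvalue, the limit in Theorem 2.4 differs from $S$. We show that such runs are destroyed by small perturbations of the problem.

Let $X$ be the separable Banach space of $C^3$ maps $R^n\to R^m$ that vanish at infinity together with their derivatives up to order three, with the $C^3$ norm.

**Definition 2.2.** A *Lipschitz hypersurface* in $X$ is a set $\{w+F(w)\phi:w\in\ker\ell\}$, where $\ell$ is a continuous linear functional, $\ell(\phi)=1$ and $F$ is a Lipschitz function. A subset of $X$ is *negligible* if countably many Lipschitz hypersurfaces cover it.

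Negligible sets are meagre. They also have measure zero for every Gaussian measure with full support; see [1]. Indeed, a line with direction close to $\phi$ meets the hypersurface at most once, and such a direction can be chosen in the Cameron-Martin space. The following criterion is standard; compare [18].

**Lemma 2.5.** *Let $Z\subset X$. Suppose that for each $h\in Z$ there are $\phi\in X$ and $\gamma>0$ such that $h+t\psi\notin Z$ whenever $0<t<\gamma$ and $\|\psi-\phi\|<\gamma$. Then $Z$ is negligible.*

*Proof.* After decreasing $\gamma$, we may take $\gamma$ rational and $\phi\ne0$ in a countable dense set. For each such $\phi$, choose $\ell$ with $\ell(\phi)=1$. Split $Z$ into countably many pieces on which $(\phi,\gamma)$ is constant and $\ell$ varies by less than $\gamma$.

If two points of one piece differ by $t\phi+w$, with $t>0$ and $\ell(w)=0$, then $\|w\|\ge\gamma t$. So the piece is the graph of a Lipschitz function on a subset of $\ker\ell$. This function has a Lipschitz extension to all of $\ker\ell$. □

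We can now prove the main result. The last step of the proof uses an invariant cone, as in stable manifold theory.

**Theorem 2.5.** *Fix a $C^3$ map $\bar r:R^n\to R^m$ and the data $x_0,A_0,\delta,\rho,\epsilon$. There is a negligible set $Z\subset X$ with the following property. If $h\notin Z$ and the run of Algorithm 2.1 on $r=\bar r+h$ satisfies Assumption A, then $x^*$ is nonresonant. If in addition $S(x^*)$ is not positive definite, then*

$$\limsup_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\ge\eta_0>0,$$

*where $\eta_0$ is the constant of Theorem 2.4.*

*Proof.* Consider the pairs $(h,x)$ such that $x$ is a nondegenerate minimizer with nonzero residual for $\bar r+h$. By the implicit function theorem and separability, these pairs are covered by the graphs of countably many $C^1$ *branches* $h\mapsto x^*(h)$, each defined on an open subset of $X$.

*Step 1: resonance is negligible.* Fix a branch, and let $M(h)$ be one of the matrices in Definition 2.1, evaluated at $x^*(h)$. The map $M$ is Fréchet differentiable. Given $h$, choose $\phi\in X$ that is equal to

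$$\tfrac12\|x-x^*\|^2\,r(x^*)/\|r(x^*)\|^2$$

near $x^*$. Adding $t\phi$ leaves $x^*$, $r(x^*)$ and $C$ unchanged, and replaces $S$ by $S+tI$. So $M'(h)\phi$ is $I$ or $-\rho^jI$.

For $\psi$ near $\phi$ and small $t>0$, the difference $M(h+t\psi)-M(h)$ is therefore small and definite, and $M(h+t\psi)$ is nonsingular. By Lemma 2.5, $\{h:\det M(h)=0\}$ is negligible. There are only countably many such sets.

*Step 2: labels.* Let $Z'$ consist of those $h$ whose run satisfies Assumption A, with $x^*$ nonresonant, $S$ not positive definite and $Q<\eta_0$. It remains to prove that $Z'$ is negligible.

For $h\in Z'$, Theorem 2.4 applies. Since $S$ has a negative eigenvalue and $A_\infty\succeq0$,

$$T:=I-(C+A_\infty)^{-1}H=(C+A_\infty)^{-1}(A_\infty-S)\ne0.$$

This matrix is similar to a symmetric matrix. So there is $\sigma>0$ such that $\|Tx\|\ge\sigma\|x\|$ on the range of $T$. Fix a unit vector $v$ in that range.

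Choose a rational $\eta<\min\{\frac14,\frac\sigma2\}$, positive and small in terms of $h$ as required below. Then choose $K\ge2$ such that $\|e_j\|>4\|e_K\|$ for $j<K$, and such that every iteration $k\ge K-1$ is structured and satisfies

$$\alpha_k=1,\quad u_k^TA_ku_k\ge\tfrac\epsilon2,\quad\|e_k\|\le\eta,\quad\|e_{k+1}\|\le\eta\|e_k\|,\quad\|A_k-A_\infty\|\le\eta. \tag{2.14}$$

Label $h$ by $\eta$, $K$, a branch containing its limit $x^*$, and the stepsizes and outcomes of Step 4 in iterations $0,\dots,K-1$. There are countably many labels. It suffices to verify the hypothesis of Lemma 2.5 for each class of points with a common label.

*Step 3: the perturbation.* Fix $h$ in such a class. Let $U$ be the closed ball of radius $3\|e_K\|$ about $x^*$. Choose $\phi\in X$ that vanishes near $x_0,\dots,x_{K-1}$ and satisfies

$$\phi(x)=\big(v^TH(x-x^*)\big)\,r(x^*)/\|r(x^*)\|^2\qquad(x\in U).$$

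Suppose, for a contradiction, that the class contains points $\tilde h=h+t\psi$ with $t>0$ and $(t,\psi)$ arbitrarily close to $(0,\phi)$. Quantities belonging to $\tilde h$ carry a tilde. They also satisfy (2.14), with $\tilde e_k=\tilde x_k-\tilde x^*$ and their own limit $\tilde A_\infty$.

Below, the constants in $O(\cdot)$ depend on $h$, but not on $\eta$, $K$, $k$, $t$ or $\psi$. The estimates hold once $(t,\psi)$ is close enough to $(0,\phi)$, and $o(t)$ refers to this limit with $\eta$ and $K$ fixed. Put

$$\Delta_k=\tilde e_k-e_k,\quad D_k=\|\tilde A_k-A_k\|,\quad E_k=\|e_k\|+\|\tilde e_k\|,\quad W_k=(D_k+t)E_k.$$

With the stepsizes and outcomes of Step 4 frozen, $x_0,\dots,x_K$ and $A_{K-1}$ are locally Lipschitz functions of $h$. They use only the values of $r$ and $J$ at $x_0,\dots,x_{K-1}$, so they are the same for $h$ and $h+t\phi$. Hence $\tilde x_j-x_j=o(t)$ for $j\le K$, and $D_{K-1}=o(t)$.

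We also have $\tilde g(x^*)=tHv+o(t)$, so $\tilde x^*=x^*-tv+o(t)$.

By (2.1), $\tilde z_{K-1}-z_{K-1}=O(t)$. The map $\mathrm{bfgs}(u,A,y)$ is Lipschitz on bounded sets on which both denominators are at least $\epsilon/2$. Thus $D_K=O(t/\|e_{K-1}\|)$. Since $E_K\le3\eta\|e_{K-1}\|$, we conclude that

$$\Delta_K=tv+o(t),\qquad W_K=O(\eta t). \tag{2.15}$$

*Step 4: comparison of the two runs.* For $k\ge K$, both runs stay in $U$, where the $C^3$ norm of $\tilde r-r$ is $O(t)$. We may assume $t\le\eta$. By (2.14) and $D_{K-1}=o(t)$, we also have $\|\tilde A_k-A_\infty\|\le4\eta$. Write

$$e_{k+1}=T_ke_k,\qquad T_k=I-B_k^{-1}\int_0^1\nabla^2f(x^*+\omega e_k)\,d\omega,$$

and define $\tilde T_k$ in the same way. Then $\tilde T_k=T+O(\eta)$ and $\tilde T_k-T_k=O(D_k+t+\|\Delta_k\|)$. From $\Delta_{k+1}=\tilde T_k\Delta_k+(\tilde T_k-T_k)e_k$ we obtain

$$\Delta_{k+1}=T\Delta_k+O(\eta\|\Delta_k\|+W_k). \tag{2.16}$$

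Since $\max\{\|s_k\|,\|\tilde s_k\|\}\ge E_k/4$, we have $\|\tilde u_k-u_k\|\le8\|\Delta_{k+1}-\Delta_k\|/E_k$. By (2.2), $\tilde S_k-S_k=O(t+\|\Delta_k\|+\|\Delta_{k+1}\|)$. The Lipschitz property of the update now gives

$$D_{k+1}=O\Big(D_k+t+\frac{\|\Delta_k\|+\|\Delta_{k+1}\|}{E_k}\Big).$$

Multiplying by $E_{k+1}\le\eta E_k$ and using (2.16), we get

$$W_{k+1}=O\big(\eta(W_k+\|\Delta_k\|)\big). \tag{2.17}$$

Put $\xi_k=\|T\Delta_k\|$. We claim that, for $k\ge K$,

$$\|\Delta_k\|\le4\xi_k/\sigma,\qquad W_k\le\sqrt\eta\,\xi_k. \tag{2.18}$$

By (2.15), $\xi_K\ge\sigma t/2$, and (2.18) holds at $K$ if $\eta$ is small. If it holds at $k$, then (2.16) and (2.17) give

$$\Delta_{k+1}=T\Delta_k+O(\sqrt\eta\,\xi_k),\qquad W_{k+1}=O(\eta\,\xi_k).$$

For small $\eta$, it follows that $\|\Delta_{k+1}\|\le2\xi_k$, $\xi_{k+1}\ge\sigma\xi_k/2$ and $W_{k+1}\le\sqrt\eta\,\xi_{k+1}$. This proves (2.18). All smallness requirements on $\eta$ depend only on $h$, as was needed in Step 2.

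We have shown that, for all $k\ge K$,

$$0<(\sigma/2)^{k-K}\xi_K\le\xi_k\le\|T\|E_k\le\|T\|E_K\,\eta^{k-K}.$$

This is impossible because $\eta<\sigma/2$. Hence Lemma 2.5 applies to each class, and $Z'$ is negligible. □

When $S\succeq2\epsilon I$, the method eventually makes only structured iterations, and $A_k$ and $A_k^{-1}$ stay bounded [19, Lemmas 2.10 and 2.11]. For a generic problem, these conclusions together also force $S$ to be positive definite.

**Corollary 2.1.** *In Theorem 2.5, let $\delta<\frac12$ and $h\notin Z$. Suppose that Assumption A holds and $S(x^*)$ is not positive definite. Then there are infinitely many Gauss-Newton iterations, or the condition numbers of the matrices $A_k$ are unbounded.*

*Proof.* Suppose that neither holds. Then $A_{k+1}u_k=y_k$ for large $k$, so $\lambda_{\max}(A_{k+1})\ge\epsilon$ and $\lambda_{\min}(A_{k+1})=O(1)$. Hence $L_k$ and $L_k^{-1}$ are bounded. By (2.7) and Lemma 2.4, $(A_k-S)u_k\to0$, so $(B_k-H)u_k\to0$. The expansion in the proof of Theorem 2.2 gives $\alpha_k=1$ for large $k$. The Dennis-Moré theorem [7] then gives $Q=0$, contrary to Theorem 2.5. □

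## 3 Examples

The following examples can be checked by hand.

**Example 3.1.** Let $S_k=S=\operatorname{diag}(1,-1)$ in (2.4), and let $u_k$ alternate between $(2,1)^T/\sqrt5$ and $(2,-1)^T/\sqrt5$. By Theorem 2.3, every accumulation point of $\{A_k\}$ has rank one, so it is determined by the secant equation. For every positive definite initial matrix, the sequence therefore approaches the cycle

$$\frac13\begin{pmatrix}4&-2\\-2&1\end{pmatrix},\qquad\frac13\begin{pmatrix}4&2\\2&1\end{pmatrix}.$$

Both matrices are minimal upper bounds of $0$ and $S$. Neither is the positive part $\operatorname{diag}(1,0)$ of $S$.

**Example 3.2.** Let $\delta<\frac12$, $\epsilon\le\frac14$, $x=(\xi,\zeta)^T$ and

$$r(x)=\big(\xi,\ \zeta,\ 1+\tfrac14(\xi^2-\zeta^2)\big)^T.$$

At $x^*=0$ we have $C=I$, $S=\operatorname{diag}(\frac12,-\frac12)$ and $\|r(x^*)\|=1$. This minimizer is nondegenerate and nonresonant.

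(a) Take $A_0=I$ and a small $x_0$ in the open cone $|\xi|<|\zeta|/4$. Both $B_0$ and the matrices of the Gauss-Newton iterations equal $2I+O(\|x_k\|^2)$. Unit steps are accepted, and

$$x_{k+1}=\operatorname{diag}(\tfrac14,\tfrac34)\,x_k+O(\|x_k\|^3).$$

This map preserves the cone near $0$, and its steps there satisfy $z_k^Ts_k<0$. Hence no update is ever made, and $Q=\frac34$.

(b) Take $A_0=\frac12I$ and $x_0=(\xi_0,0)^T$ with $\xi_0\ne0$ small. The iterates stay on the first axis and $A_k$ stays diagonal. Let $a_k$ be its first diagonal entry. As long as the steps are updating and $\alpha_k=1$,

$$\frac{\xi_{k+1}}{\xi_k}=\frac{a_k-\frac12+\frac18\xi_k^2}{1+a_k+\frac14\xi_k^2},\qquad a_{k+1}=\tfrac12-\tfrac38\xi_k^2+O(\xi_{k+1}^2+\xi_k^4).$$

Since $a_k$ stays close to $\frac12$, both conditions persist. Induction gives

$$\xi_1=\tfrac1{12}\xi_0^3\big(1+O(\xi_0^2)\big),\qquad \xi_{k+1}=-\tfrac14\xi_k\xi_{k-1}^2\big(1+O(\xi_0^2)\big)\quad(k\ge1).$$

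The run is infinite and Q-superlinear although $S$ is indefinite. So the exceptional set in Theorem 2.5 cannot be omitted.

## 4 Conclusions

We have studied the method of [19] near a nondegenerate minimizer with nonzero residual, without assuming that $S(x^*)$ is positive definite. The BFGS matrix then acts as an upper model of $S(x^*)$ along the updating steps, which preserves unit structured steps for suitable parameters. If $S(x^*)$ is nonsingular and the updating steps are uniformly linearly independent, the matrix approaches the minimal upper bounds of $0$ and $S(x^*)$. For given initial data and generic problems, positive definiteness of $S(x^*)$ is necessary for Q-superlinear convergence.

Three limitations remain. Condition (2.8) is a hypothesis of Theorem 2.3, and we have not derived it from the algorithm. Theorem 2.5 is generic in the problem, so it does not describe the starting points of one fixed problem. It also concerns Q-rates, and does not exclude R-superlinear convergence.
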